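# Batch Size Scaling for Neural Entropic Multimarginal Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural entropic multimarginal optimal transport (NEMOT) avoids the $n^k$ tuples of the Sinkhorn algorithm by evaluating the dual objective on mini-batches of $b$ samples per marginal. The mini-batch loss is unbiased for fixed potentials, so $b$ appears to be a purely computational choice. We ask how it must scale with the number of marginals $k$. We show that mini-batching acts as a second regularizer, which penalizes the total correlation of a random $1/b$ fraction of the $k$ coordinates. This takes the form of a two-sided variational bound whose sides differ only by a constant factor in $b$. It holds for arbitrary marginals and every cost with bounded differences, with constants independent of $k$ and no smoothness or weak-dependence assumption. The resulting bias has order $k/b^2$ for nondegenerate circle costs and $k/b$ for nondegenerate full costs. On binary trees it has order $k/b^\gamma$, where every $\gamma\in(1,2]$ occurs as the regularization varies. In each case, the number of batches needed to remove the bias is exponential in that same quantity, up to polynomial factors.

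## 1 Introduction

Multimarginal optimal transport (MOT) looks for the cheapest joint distribution with $k$ prescribed marginals $\mu_1,\dots,\mu_k$. Writing $\mu=\mu_1\otimes\cdots\otimes\mu_k$ and $\Pi$ for the set of couplings, its entropic version (EMOT) is

$$\mathsf{MOT}:=\inf_{\pi\in\Pi}\int c\,d\pi+\epsilon\,\mathsf D_{\mathsf{KL}}(\pi\|\mu).\tag{1}$$

With $n$ samples per marginal, the Sinkhorn algorithm for (1) works on all $n^k$ tuples. Tsur, Goldfeld, Greenewald and Permuter [1] proposed NEMOT, which trains neural dual potentials on mini-batches instead. Their basic loss uses one tuple per row of the dataset. For stability, they also suggest a U-statistic over all $b^k$ tuples of a batch, which is computable in polynomial time for circle and tree costs.

Both losses have the correct expectation for every $b$. When $k$ is large, however, that expectation may be carried by batches too rare to appear in the data. What, then, does NEMOT estimate, and how large must the batch be for it to estimate (1)?

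### 1.1 Contributions

We show that the batch size enters through one quantity. Keep each coordinate independently with probability $\eta$, and let $\mathsf T_\eta(\pi)$ be the expected Kullback–Leibler (KL) divergence of the kept coordinates from independence. Theorems 3.1 and 3.2 place NEMOT between the duals of two versions of (1), each with an added penalty $\epsilon\mathsf T_\eta(\pi)$ where $\eta\asymp1/b$. Averaging over $B$ batches weakens the lower bound by only $\epsilon\log B$. Theorem 3.3 shows that the parametric rate sets in once $\log B$ exceeds a Rényi version of the penalty.

We then evaluate these quantities for the three cost graphs of [1] and obtain matching bounds (Table 1). For example, a circle cost can be estimated to constant additive accuracy from polynomially many samples exactly when $b\gtrsim\sqrt{k/\log k}$. The basic loss, which corresponds to $b=1$, needs $e^{\Theta(k)}$ samples. This corrects the dependence on $k$ stated in [1, Theorem 3.1].

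### 1.2 Related Work

Error bounds for neural entropic transport are given in [1, 2]. Li and Chen [3] prove a parametric rate for the plug-in EMOT estimator, with a constant exponential in $k$. Mini-batch methods that solve a new transport problem on every batch are studied in [4, 5]. The known bias bound for that approach is $O(1/b)$ for two marginals [6]. We find that sharing potentials across batches gives $O(1/b^2)$ per edge on a circle.

Our U-statistic is the product-form estimator of Kuntz, Crucinio and Johansen [7], who compute its variance. Its logarithm is the objective of tensor Monte Carlo [8]. For $b=1$ it is ordinary importance sampling, whose sample size is exponential in a KL divergence [9]. A similar barrier is known for neural estimates of mutual information [10]. The variance identity behind Theorem 3.3 is classical, but we know of no earlier two-sided bound on the expected logarithm that is uniform in $k$.

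The closest precedent for our method is the comparison of noise with erasure, due to Samorodnitsky [11] and Polyanskiy and Wu [12]. We borrow their coordinate-by-coordinate replacement argument. They bound the information that passes through a given product channel. We must handle every rule for selecting a tuple from a batch, and also construct a near-optimal one. Our construction uses rejection sampling from a list, as in [13], with feedback between coordinates. It was suggested by the shifted composition rule of [14]. The results are also analogous to the spread lemma [15], in which marginals on all subsets determine when a random set contains a desired structure.

## 2 Background

**Entropic multimarginal optimal transport.** The marginals live on arbitrary standard Borel spaces, and all functions are measurable. We write $\nu(h)=\int h\,d\nu$ and $\operatorname{osc}(h)=\sup h-\inf h$. A function has *differences bounded by $L$* if changing one coordinate changes its value by at most $L$. We assume this of $c$ throughout.

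For bounded costs, there are bounded potentials $\varphi=(\varphi_1,\dots,\varphi_k)$ such that the optimal plan $\pi_\epsilon$ satisfies [16]

$$p:=\frac{d\pi_\epsilon}{d\mu}=e^{(\oplus\varphi-c)/\epsilon},\qquad \mathsf{MOT}=\sum_i\mu_i(\varphi_i),$$

where $\oplus\varphi(x)=\sum_i\varphi_i(x_i)$. The marginal constraints express each $\varphi_i$ as a soft minimum of $c$ minus the other potentials, so we may take $\operatorname{osc}(\varphi_i)\le L$.

**Thinning the marginals.** Let $S\subseteq[k]$ contain each index independently with probability $\eta$. A subscript $S$ denotes the marginal on these coordinates. For any probability measure $\pi$ on the product space, set

$$\mathsf T_\eta(\pi):=\mathbb E_S\,\mathsf D_{\mathsf{KL}}(\pi_S\|\mu_S).$$

For a coupling, this is the expected total correlation of the coordinates in $S$. We use two companions of $\mathsf T_\eta(\pi_\epsilon)$:

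$$\mathsf G(\eta):=\inf_\pi\big\{\mathsf D_{\mathsf{KL}}(\pi\|\pi_\epsilon)+\mathsf T_\eta(\pi)\big\},\qquad \mathsf R(\eta):=\log\mathbb E_S\,\mu(p_S^2).$$

The infimum is over all probability measures. Taking $\pi=\pi_\epsilon$ and applying Jensen's inequality gives $\mathsf G(\eta)\le\mathsf T_\eta(\pi_\epsilon)\le\mathsf R(\eta)$.

## 3 Mini-Batch Estimation of Entropic MOT

A *batch* is an array $\xi=(\xi_1,\dots,\xi_k)$ with law $P=\bigotimes_i\mu_i^{\otimes b}$. An index vector $I\in[b]^k$ selects the tuple $\xi_I=(\xi_{1,I_1},\dots,\xi_{k,I_k})$. The dataset consists of $B$ independent batches $\xi^1,\dots,\xi^B$, so $n=Bb$. Define

$$U(g;\xi):=b^{-k}\sum_{I\in[b]^k}e^{g(\xi_I)},\qquad \bar U(g):=\frac1B\sum_{t=1}^BU(g;\xi^t).$$

The potentials range over $\mathcal F=\mathcal F_1\times\cdots\times\mathcal F_k$, with $\|f_i\|_\infty\le A$. Put $g_f=(\oplus f-c)/\epsilon$, and let $\hat\mu_i$ be the empirical marginals. With a free output bias $s\in\mathbb R$, the NEMOT loss over one epoch is

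$$\sum_i\hat\mu_i(f_i)+s-\epsilon e^{s/\epsilon}\bar U(g_f)+\epsilon.$$

Maximizing over $s$ and then over $f$ gives

$$\widehat{\mathsf{MOT}}:=\sup_{f\in\mathcal F}\hat\Psi(f),\qquad \hat\Psi(f):=\sum_i\hat\mu_i(f_i)-\epsilon\log\bar U(g_f).\tag{2}$$

The case $b=1$ is the basic loss of [1], and $b>1$ is its U-statistic version. We measure the approximation error and the size of $\mathcal F$ by

$$\delta_{\mathcal F}:=\inf_{f\in\mathcal F}\sum_i\operatorname{osc}(f_i-\varphi_i),\qquad \mathfrak C:=L+A+\epsilon+\int_0^{2A}\max_i\sqrt{\log N(u,\mathcal F_i,\|\cdot\|_\infty)}\,du,$$

where $N$ is the covering number. For networks with bounded parameters on a compact domain, $\mathfrak C$ is finite.

### 3.1 Performance Guarantees

The Gibbs variational principle states that $\log\mu(e^g)$ is the value at $\eta=0$ of

$$\mathsf F_\eta(g):=\sup_\pi\big\{\pi(g)-\mathsf D_{\mathsf{KL}}(\pi\|\mu)-\mathsf T_\eta(\pi)\big\}.$$

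Our main result is its counterpart for a batch.

**Theorem 3.1 (Variational bounds for a batch).** *Let $g$ be bounded.*

*(i) For all $k,b,B\ge1$,*
$$\mathbb E\log\bar U(g)\le\mathsf F_{1/(16b)}(g)+\log B.$$
*This remains true if the batches are dependent, provided each has law $P$.*

*(ii) Suppose $g$ has differences bounded by $\beta$, and let $C_\beta=10^5e^{20\beta}$. For all $k\ge1$ and $b\ge2C_\beta$,*
$$\mathsf F_{C_\beta/b}(g)\ \le\ \mathbb E\log U(g;\xi)\ \le\ \mathsf F_{1/(16b)}(g).$$

The proof is in Appendix A.1. Selecting a tuple with law $\pi$ from a batch costs $\mathsf D_{\mathsf{KL}}(\pi\|\mu)$ in entropy, plus the divergence of the samples left behind. Those samples must be distorted to offset the dependence within the selected tuple. We show that the least possible distortion is governed by $\mathsf T_\eta(\pi)$ with $\eta\asymp1/b$.

We have not optimized $C_\beta$, but it must be exponential in $\beta$. Indeed, take $k=1$ and $g=\beta\mathbf 1_E$ with $\mu(E)=e^{-\beta/2}$. Then $\mathsf F_{1/2}(g)\ge\beta/4$, whereas $\mathbb E\log U\le\beta be^{-\beta/2}$.

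Now define $\Psi_\eta(f):=\sum_i\mu_i(f_i)-\epsilon\mathsf F_\eta(g_f)$. This is the Lagrange dual objective of

$$\inf_{\pi\in\Pi}\int c\,d\pi+\epsilon\,\mathsf D_{\mathsf{KL}}(\pi\|\mu)+\epsilon\,\mathsf T_\eta(\pi).$$

Below, $O(\cdot)$ hides absolute constants only.

**Theorem 3.2 (NEMOT bias).** *Let $\beta=(L+2A)/\epsilon$. Then*

$$\sup_{\mathcal F}\Psi_{1/(16b)}-\epsilon\log B\ \le\ \mathbb E\,\widehat{\mathsf{MOT}}\ \le\ \sup_{\mathcal F}\Psi_{C_\beta/b}+O\Big(\frac{k^{3/2}\mathfrak C}{\sqrt B}\Big).\tag{3}$$

*In particular,*

$$\epsilon\,\mathsf G\Big(\frac1{16b}\Big)-\epsilon\log B-\delta_{\mathcal F}\ \le\ \mathbb E\,\widehat{\mathsf{MOT}}-\mathsf{MOT}\ \le\ \epsilon\,\mathsf T_{C_\beta/b}(\pi_\epsilon)+O\Big(\frac{k^{3/2}\mathfrak C}{\sqrt B}\Big).\tag{4}$$

*The lower bounds hold for all $b\ge1$, and the upper bounds for $b\ge2C_\beta$.*

The lower bounds allow dependent batches. They therefore cover reshuffling between epochs, with $B$ counting all batches in the averaged loss. With enough independent batches, the bias disappears.

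**Theorem 3.3 (Parametric regime).** *For all $k,b,B\ge1$,*

$$\mathbb E\big|\widehat{\mathsf{MOT}}-\mathsf{MOT}\big|\le\delta_{\mathcal F}+O\Big(k\,\mathfrak C\sqrt{e^{\mathsf R(1/b)}/B}\Big).$$

These two theorems are proven in Appendices A.2 and A.3.

## 4 Batch Size and the Cost Graph

We consider three settings, each with an exponent $\gamma$. Fix $\kappa>0$.

**(a) Full cost, $\gamma=1$.** The marginals are arbitrary, and $c=\frac1k\sum_{i<j}c_{ij}(x_i,x_j)$ with $0\le c_{ij}\le1$. We assume $\mu(c)-\mathsf{MOT}\ge\kappa k$, so the independent coupling is not nearly optimal. For example, this holds for uniform two-point marginals, $c_{ij}=\mathbf 1\{x_i\ne x_j\}$ and $\epsilon<1/(4\log2)$, by comparison with the diagonal coupling.

**(b) Circle cost, $\gamma=2$.** The marginals are arbitrary, $k\ge3$, and $c=\sum_ic_i(x_i,x_{i+1})$ with $0\le c_i\le1$ and indices modulo $k$. We assume that each edge marginal of $\pi_\epsilon$ is at total variation distance at least $\kappa$ from $\mu_i\otimes\mu_{i+1}$.

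**(c) Tree cost.** The graph is a complete binary tree, the marginals are uniform on $\{-1,1\}$, and each edge costs $|x_i-x_j|^2/4$. With $\lambda=\tanh(1/(2\epsilon))$, we assume $2\lambda^4\ne1$ and set

$$\gamma=\begin{cases}2,&2\lambda^4<1,\\[2pt] \log2/\log(2\lambda^2),&2\lambda^4>1.\end{cases}$$

**Proposition 4.1 (Size of the penalty).** *In each setting, once $k\eta^\gamma$ exceeds a constant,*
$$\mathsf G(\eta)\asymp\mathsf T_\eta(\pi_\epsilon)\asymp\mathsf R(\eta)\asymp k\eta^\gamma.$$
*All constants depend only on $(\epsilon,\kappa)$. The upper bounds do not need the assumptions involving $\kappa$.*

The exponent reflects the range of dependence in the optimal plan. On a circle, two kept coordinates must be close to be noticeably dependent, and there are about $k\eta^2$ such pairs. Under a full cost, each kept coordinate contributes a constant on average. The tree interpolates between these behaviors.

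**Corollary 4.2 (Batch size scaling).** *In each setting there are $c_1,c_2,c_3>0$, depending only on $(\epsilon,\kappa,A)$, such that whenever $k/b^\gamma\ge c_3$,*

$$c_1\frac{k}{b^\gamma}-\epsilon\log B-\delta_{\mathcal F}\ \le\ \mathbb E\,\widehat{\mathsf{MOT}}-\mathsf{MOT}\ \le\ c_2\frac{k}{b^\gamma}+O\Big(\frac{k^{3/2}\mathfrak C}{\sqrt B}\Big),$$

$$\mathbb E\big|\widehat{\mathsf{MOT}}-\mathsf{MOT}\big|\le\delta_{\mathcal F}+O\Big(\frac{k\,\mathfrak C\,e^{c_2k/b^\gamma}}{\sqrt B}\Big).$$

| Cost graph | Mini-batch bias | Batches needed to remove it | Smallest $b$ for polynomial $n$ |
|---|---|---|---|
| Full | $k/b$ | $e^{\Theta(k/b)}$ | $k/\log k$ |
| Circle | $k/b^2$ | $e^{\Theta(k/b^2)}$ | $\sqrt{k/\log k}$ |
| Tree | $k/b^\gamma$ | $e^{\Theta(k/b^\gamma)}$ | $(k/\log k)^{1/\gamma}$ |

*Table 1: Orders of magnitude when $\delta_{\mathcal F}=O(1)$ and $\mathfrak C$ is polynomial in $k$. The last two columns refer to constant additive error. The third column omits polynomial factors in $k$.*

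For a circle, one batch can be evaluated in $O(kb^3)$ operations [1]. A batch size of order $\sqrt{k/\delta}$ thus reduces the mini-batch bias to $\delta$, at a cost of order $nk^2/\delta$ per epoch.

**Remark 4.3 (The basic loss).** For sparse graphs and $m$-neuron networks, [1, Theorem 3.1] states an error of order $k(m^{-1/2}+n^{-1/2})$ with a constant independent of $k$. Setting (c) has a quadratic cost and constant optimal potentials. There, our lower bound uses only constant networks with values in $[0,1]$, which lie in the class of [1] for any parameter bound $a\ge1$. At $b=1$ it gives a bias of at least $c_1k-\epsilon\log n$. Taking $m=n\approx e^{c_1k/(2\epsilon)}$ shows that the constant must grow exponentially with $k$. Theorem 3.3 supplies a valid replacement.

## 5 Conclusion

Mini-batching adds to EMOT a penalty on the dependence that survives when about one marginal in $b$ is kept. This determines the batch size that NEMOT needs, which ranges from about $\sqrt k$ to about $k$ in our examples. Our bounds are sharp in $(k,b)$ up to constants, but not in $\epsilon$. As in [1], they concern the maximum of the empirical objective and do not account for optimization error.

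## A Proofs

We repeatedly use the Donsker–Varadhan inequality $\mathsf D_{\mathsf{KL}}(\nu\|\nu')\ge\nu(h)-\log\nu'(e^h)$, which is an equality when $d\nu\propto e^hd\nu'$.

### A.1 Proof of Theorem 3.1

**Selections.** A *selection* is any random pair $(\xi,I)$ of an array and an index vector. Let $X=\xi_I$ be the selected tuple and $\pi$ its law. Let $N_i=(I_i,(\xi_{il})_{l\ne I_i})$ record the rest of coordinate $i$. We assign reference laws $\mu_i$ to $X_i$, $\mu_i^{\otimes b}$ to $\xi_i$, and $\mathrm{Unif}[b]\otimes\mu_i^{\otimes(b-1)}$ to $N_i$. Collections of these variables get the product reference law.

Write $\mathsf K(V\mid V')$ for the expected KL divergence of the conditional law of $V$ given $V'$ from the reference law of $V$. This quantity obeys the chain rule. By convexity, it can only increase when we condition on more.

The bijection $(\xi,I)\mapsto(X,N)$ carries $P\otimes\mathrm{Unif}([b]^k)$ to the reference law. Hence

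$$\mathsf H:=\mathsf D_{\mathsf{KL}}\big(\mathrm{Law}(\xi,I)\,\|\,P\otimes\mathrm{Unif}\big)=\mathsf D_{\mathsf{KL}}(\pi\|\mu)+\Delta,\qquad \Delta:=\sum_i\mathsf K(N_i\mid X,N_{<i}).\tag{5}$$

Take $S$ independent of the selection. Put $S_{>i}=\{j\in S:j>i\}$ and $Y_i=(\xi_{<i},S_{>i},X_{S_{>i}})$. If $\mathsf H<\infty$, then

$$\mathsf T_\eta(\pi)=\mathsf K(\xi)+\sum_{i=1}^k\big[\eta\,\mathsf K(X_i\mid Y_i)-\mathsf K(\xi_i\mid Y_i)\big].\tag{6}$$

To see this, let $J_i=\mathsf K(\xi_{\le i},X_{S_{>i}}\mid S)$, which is at most $\mathsf H$ by data processing. The event $\{i\in S\}$ is independent of $(X_i,Y_i)$, so the chain rule gives

$$J_i=\mathsf K(\xi_{<i},X_{S_{>i}}\mid S)+\mathsf K(\xi_i\mid Y_i),\qquad J_{i-1}=\mathsf K(\xi_{<i},X_{S_{>i}}\mid S)+\eta\,\mathsf K(X_i\mid Y_i).$$

Since $J_0=\mathsf T_\eta(\pi)$ and $J_k=\mathsf K(\xi)$, summing the differences proves (6).

Both parts of the theorem follow from (6) and a lemma about one coordinate. In the two lemmas we drop the index $i$, write $\nu$ for $\mu_i$, and take densities and $L^2$ norms with respect to $\nu$.

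**Lemma A.1.** *If $X=\xi_I$ has a bounded density, then $\mathsf K(X)\le16b\,\big(\mathsf K(\xi)+\mathsf K(N)\big)$.*

**Lemma A.2.** *Let $\Lambda\ge2$, $b\ge4\Lambda^2+1$ and $M=16\Lambda^9$. For each density $r$ with values in $[1/\Lambda,\Lambda]$, there is a Markov kernel $x\mapsto(\xi,I)$ with $\xi_I=x$, depending measurably on $r$, such that:*

1. *If $X$ has density $r$, then $\xi\sim\nu^{\otimes b}$.*
2. *For every $x$, we have $\mathsf K(N\mid X=x)\le\frac Mb\|r-1\|^2$.*
3. *If $X$ has density $q\le\Lambda$, then $\mathsf K(\xi)\le\frac Mb\big(\|q-1\|^2+\|r-1\|^2\big)$.*

The lemmas are proven in Appendices A.4 and A.5.

**Part (i).** Given the data, draw $(t,I)$ from the distribution $\rho(t,I)\propto e^{g(\xi^t_I)}$. Consider the selection $(\xi^t,I)$. The equality case of Donsker–Varadhan gives

$$\mathbb E\log\bar U(g)=\pi(g)-\mathbb E\,\mathsf D_{\mathsf{KL}}(\rho\|\mathrm{Unif})\le\pi(g)-\mathsf H.\tag{7}$$

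The last step is data processing, since a uniform choice of $(t,I)$ would give the selection the law $P\otimes\mathrm{Unif}$. By a union bound, the law of the selected batch is at most $BP$. Hence its divergence from $P$ is at most $\log B$.

Because $g$ is bounded, the density of the selection is bounded above and away from zero. Thus Lemma A.1 applies conditionally on $Y_i$. For $\eta=1/(16b)$ it yields

$$\eta\,\mathsf K(X_i\mid Y_i)-\mathsf K(\xi_i\mid Y_i)\le\mathsf K(N_i\mid Y_i)\le\mathsf K(N_i\mid X,N_{<i}).$$

The second inequality holds because $Y_i$ is a function of $(X,N_{<i})$ and the independent set $S$. By (6), $\Delta\ge\mathsf T_\eta(\pi)-\log B$. Combining this with (5) and (7) proves (i).

**Part (ii).** The upper bound is (i) with $B=1$. For the lower bound, let $\eta=C_\beta/b\le1/2$.

*Step 1: a regular maximizer.* On bounded functions, consider the map

$$\ell\ \longmapsto\ g-\mathbb E_S\Big[\mathbf 1\{S\ne\emptyset\}\log\int e^\ell\,d\mu_{S^c}\Big].$$

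It is a contraction in supremum norm, with factor $1-(1-\eta)^k$. It preserves the closed set of functions with differences bounded by $2\beta$. Indeed, only sets containing $i$ contribute a dependence on $x_i$, and $\beta+2\beta\eta\le2\beta$.

Let $\ell$ be the fixed point in this set, and let $\pi$ have density $w\propto e^\ell$. Then $g=\log w+\mathbb E_S\log w_S+\text{const}$. For any $\pi'$ of finite divergence from $\mu$,

$$\pi'(g)-\mathsf D_{\mathsf{KL}}(\pi'\|\mu)-\mathsf T_\eta(\pi')=\text{const}-\mathsf D_{\mathsf{KL}}(\pi'\|\pi)-\mathbb E_S\,\mathsf D_{\mathsf{KL}}(\pi'_S\|\pi_S).$$

So $\pi$ attains $\mathsf F_\eta(g)$. The conditional density of any coordinate given all the others lies in $[1/\Lambda,\Lambda]$, where $\Lambda=2e^{2\beta}$.

*Step 2: building the batch around the tuple.* Draw $X\sim\pi$. For $i=1,\dots,k$ in turn, let $r_i$ be the conditional density of $X_i$ given $\xi_{<i}$. Generate $(\xi_i,I_i)$ from $X_i$ using the kernel of Lemma A.2 for $r_i$ and fresh randomness.

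The arrays $\xi_{<i}$ are generated from $X_{<i}$ alone. Therefore $r_i$ is a mixture of conditional densities of $X_i$ given all other coordinates of $X$. The same is true of $q_i$, the conditional density of $X_i$ given $Y_i$. Both lie in $[1/\Lambda,\Lambda]$, so the construction is well defined. By property 1, $\xi_i$ has law $\mu_i^{\otimes b}$ given $\xi_{<i}$. Thus $\xi\sim P$ exactly.

*Step 3: the entropy cost.* Let $\chi_i=\mathbb E\|q_i-1\|^2$. Since $r_i=\mathbb E[q_i\mid\xi_{<i}]$, we have $\mathbb E\|r_i-1\|^2\le\chi_i$. Given $Y_i$, the kernel is fixed and its input has density $q_i$. Properties 2 and 3 give

$$\Delta\le\frac Mb\sum_i\chi_i,\qquad \mathsf K(\xi_i\mid Y_i)\le\frac{2M}b\chi_i.$$

Also $\mathsf K(X_i\mid Y_i)\ge\chi_i/(2\Lambda)$, because $u\log u$ has second derivative at least $1/\Lambda$ on $(0,\Lambda]$. Since $C_\beta\ge96\Lambda^{10}=6\Lambda M$, identity (6) yields

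$$\mathsf T_\eta(\pi)\ge\Big(\frac\eta{2\Lambda}-\frac{2M}b\Big)\sum_i\chi_i\ge\frac Mb\sum_i\chi_i\ge\Delta.$$

Finally, apply Donsker–Varadhan to the conditional law of $I$ given $\xi$, and use (5):

$$\mathbb E\log U(g;\xi)\ge\pi(g)-\mathsf H\ge\pi(g)-\mathsf D_{\mathsf{KL}}(\pi\|\mu)-\mathsf T_\eta(\pi)=\mathsf F_\eta(g).\qquad\square$$

### A.2 Proof of Theorem 3.2

The lower bound in (3) follows from $\mathbb E\sup\hat\Psi\ge\sup\mathbb E\hat\Psi$ and Theorem 3.1(i).

For the upper bound, let $\psi_t(f)$ be the objective in (2) computed on batch $t$ alone. Concavity of the logarithm gives $\hat\Psi\le B^{-1}\sum_t\psi_t$. Each $g_f$ has differences bounded by $\beta$, so Theorem 3.1(ii) gives $\mathbb E\psi_t(f)\le\Psi_{C_\beta/b}(f)$.

The $\psi_t$ are independent and $2k$-Lipschitz for the norm $\max_i\|f_i\|_\infty$. In that norm, the log covering number of $\mathcal F$ is at most $k\max_i\log N(u,\mathcal F_i,\|\cdot\|_\infty)$. Hoeffding's inequality and Dudley's entropy bound give

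$$\mathbb E\sup_{f\in\mathcal F}\frac1B\sum_t\big(\psi_t(f)-\mathbb E\psi_t(f)\big)=O\big(k^{3/2}\mathfrak C/\sqrt B\big).$$

This proves (3).

Taking $\pi=\pi_\epsilon$ in $\mathsf F_\eta$ shows that $\Psi_\eta(f)\le\mathsf{MOT}+\epsilon\mathsf T_\eta(\pi_\epsilon)$ for every $f$. Since $g_\varphi=\log p$, we also have $\Psi_\eta(\varphi)=\mathsf{MOT}+\epsilon\mathsf G(\eta)$. Replacing $\varphi$ by $f$ changes $\Psi_\eta$, and likewise $\hat\Psi$, by at most $\sum_i\operatorname{osc}(f_i-\varphi_i)$. This proves (4). $\square$

### A.3 Proof of Theorem 3.3

Let $W_t=U(\log p;\xi^t)$, and let $\bar W$ be their average. Two independent uniform index vectors agree on a random set $S$ with $\eta=1/b$. Hence $\mathbb EW_t=1$ and $\mathbb EW_t^2=e^{\mathsf R(1/b)}$. With $\sigma=\sqrt{e^{\mathsf R(1/b)}/B}$, we get $\mathbb E|\bar W-1|\le\sigma$.

We have $|\epsilon\log p|\le2kL$. Treating $\bar W\ge1/2$ and $\bar W<1/2$ separately gives $|\epsilon\log\bar W|\le(2\epsilon+4kL)|\bar W-1|$. Since $\hat\Psi(\varphi)=\sum_i\hat\mu_i(\varphi_i)-\epsilon\log\bar W$, it follows that

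$$\mathbb E|\hat\Psi(\varphi)-\mathsf{MOT}|=O(k\mathfrak C\sigma).$$

Let $\rho$ be the probability measure on the tuples $\xi_I^t$ with weights proportional to $p(\xi^t_I)$. By the last step of Appendix A.2 and Jensen's inequality under $\rho$,

$$-\delta_{\mathcal F}\le\widehat{\mathsf{MOT}}-\hat\Psi(\varphi)\le\sum_i\sup_{f_i\in\mathcal F_i}(\hat\mu_i-\rho_i)(f_i-\varphi_i).$$

On the right we may center $\varphi_i$, so that $v=f_i-\varphi_i$ satisfies $\|v\|_\infty\le A+L$. Then

$$|(\rho_i-\mu_i)(v)|\le|\bar W\rho_i(v)-\mu_i(v)|+(A+L)|\bar W-1|.$$

Here $\bar W\rho_i(v)$ is the average over $t$ of the independent linear functionals $b^{-k}\sum_Ip(\xi^t_I)v(\xi^t_{i,I_i})$. Each has mean $\mu_i(v)$ and absolute value at most $W_t\|v\|_\infty$. By symmetrization and Dudley's bound conditional on the data,

$$\mathbb E\sup_v|\bar W\rho_i(v)-\mu_i(v)|=O\Big(\frac{\mathfrak C}B\,\mathbb E\Big(\sum_tW_t^2\Big)^{1/2}\Big)=O(\mathfrak C\sigma).$$

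The same argument with $p$ replaced by $1$ bounds $(\hat\mu_i-\mu_i)(v)$. Summing over $i$ completes the proof. $\square$

### A.4 Proof of Lemma A.1

Let $q$ be the density of $X$. Put $v=\log\frac{1+q}2\ge-\log2$ and $Q=\nu((q-1)v)$. We need two pointwise inequalities:

$$q\log q-q+1\le2(q-1)v,\qquad e^{\theta v}-1-\theta v\le\theta^2(q-1)v\quad(|\theta|\le1).\tag{8}$$

The left side of the first is $\int_1^q\log u\,du$. For $q\ge1$ this is at most $(q-1)v$ by concavity. For $q\le1$ it is at most $(q-1)^2$, and $|v|\ge(1-q)/2$.

For the second, note that $(q-1)v=2v(e^v-1)$. If $v\ge0$, the left side is at most $\theta^2(e^v-1-v)\le\theta^2v(e^v-1)$. If $-\log2\le v\le0$, it is at most $\theta^2v^2\le2\theta^2v(e^v-1)$.

By (8), $\mathsf K(X)\le2Q$ and $\log\nu(e^{\theta v})\le\theta\nu(v)+\theta^2Q$. Apply Donsker–Varadhan to $\xi$ with test function $\theta\sum_lv(\xi_l)$, and to $N$ with test function $-\theta\sum_{l\ne I}v(\xi_l)$. The unselected samples cancel in the sum, leaving

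$$\mathsf K(\xi)+\mathsf K(N)\ge\theta\big(\mathbb Ev(X)-\nu(v)\big)-2b\theta^2Q=(\theta-2b\theta^2)Q.$$

At $\theta=1/(4b)$, the right side equals $Q/(8b)\ge\mathsf K(X)/(16b)$. $\square$

### A.5 Proof of Lemma A.2

**A bound for shuffles.** Take $d$ independent points with densities $u_1,\dots,u_d$. Suppose $\|u_l-1\|^2\le s$ for $l\le m$, and $u_l=1$ for $l>m$. After a uniform shuffle,

$$\mathsf D_{\mathsf{KL}}(\text{law of the shuffled points}\,\|\,\nu^{\otimes d})\le sm^2/d.\tag{9}$$

Indeed, the divergence is at most the logarithm of the second moment of the joint density. As in [17], that moment is $\mathbb E_\varsigma\prod_l\nu(u_lu_{\varsigma(l)})$ for a uniform permutation $\varsigma$. Each factor lies in $[0,1+s]$, and equals $1$ unless $l,\varsigma(l)\le m$. Any $j$ given indices all map into $[m]$ with probability at most $(m/d)^j$. So the moment is at most $\sum_j\binom mj(sm/d)^j\le e^{sm^2/d}$.

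**The kernel.** Set

$$\alpha=\frac1{2\Lambda},\qquad\tau=(1-\alpha)^{b-1}\le\frac1{1+(b-1)\alpha}\le\frac1{2\Lambda},\qquad a=\alpha\,\frac{r-\tau}{1-\tau}.$$

Then $0\le a\le1$ and $\nu(a)=\alpha$. Draw $b$ independent points from $\nu$. Scan the first $b-1$, accepting a point $y$ with probability $a(y)$ and stopping at the first acceptance. If none is accepted, take the last point. Call the chosen point $X$ and the number of rejections $Z$. Shuffle all $b$ points uniformly to obtain $\xi$, and let $I$ be the position of $X$.

In this experiment $\xi\sim\nu^{\otimes b}$, and $X$ has density $(1-\tau)a/\alpha+\tau=r$. We define the kernel as the conditional law of $(\xi,I)$ given $X$, which gives property 1. Explicitly, given $x$:

- Draw $Z=j$ with probability $\omega_jh_j(x)$. Here $(\omega_j,h_j)=\big(\alpha(1-\alpha)^j,\ a/(\alpha r)\big)$ for $0\le j\le b-2$, and $(\omega_{b-1},h_{b-1})=(\tau,1/r)$.
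- Independently draw $Z$ points with density $r^-=(1-a)/(1-\alpha)$ and $b-1-Z$ points from $\nu$. Shuffle them together with $x$.

These formulas are measurable in $r$. They also give

$$1/\Lambda\le h_j\le\Lambda,\qquad|h_j-1|\le\Lambda|r-1|,\qquad|r^--1|\le|r-1|.$$

The weights $\omega_j$ form a truncated geometric law, so $\mathbb E[(Z+1)^2\mid x]\le2\Lambda/\alpha^2=8\Lambda^3$.

**Property 2.** Given $(x,Z)$, the index $I$ is uniform and independent of the shuffled remaining points. By convexity and (9) with $d=b-1$,

$$\mathsf K(N\mid X=x)\le8\Lambda^3\|r-1\|^2/(b-1)\le\tfrac Mb\|r-1\|^2.$$

**Property 3.** Given $Z=j$, the point $X$ is independent of the others and has density $qh_j/\nu(qh_j)$. Since $\nu(qh_j)\ge1/\Lambda$, the $L^2$ distance of this density from $1$ is at most

$$\Lambda\|qh_j-1\|\le\Lambda\|q-1\|+\Lambda^3\|r-1\|.$$

Apply (9) with $d=b$, $m=j+1$ and $s=2\Lambda^6(\|q-1\|^2+\|r-1\|^2)$. Averaging over $Z$ gives $\mathsf K(\xi)\le\mathsf K(\xi\mid Z)\le8\Lambda^3s/b$, as required. $\square$

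### A.6 Proof of Proposition 4.1

It suffices to bound $\mathsf R$ from above and $\mathsf G$ from below. Constants here may depend on $(\epsilon,\kappa)$.

**(a) Full cost.** We may take $L=1$. Every conditional density of a single coordinate under $\pi_\epsilon$ is at most $e^{2/\epsilon}$. Therefore $\mu(p_S^2)\le\|p_S\|_\infty\le e^{2|S|/\epsilon}$, and $\mathsf R(\eta)\le e^{2/\epsilon}k\eta$.

For the lower bound, let $h=c-\oplus\varphi$, so that $\mu(h)\ge\kappa k$. Every $\pi$ satisfies

$$\epsilon\,\mathsf D_{\mathsf{KL}}(\pi\|\pi_\epsilon)=\epsilon\,\mathsf D_{\mathsf{KL}}(\pi\|\mu)+\pi(h)\ge\pi(h).$$

This suffices if $\pi(h)\ge\kappa k/2$. Otherwise, consider

$$h^S=\frac1{\eta k}\sum_{i<j,\ i,j\in S}c_{ij}-\sum_{i\in S}\varphi_i.$$

It satisfies $\mathbb E_Sh^S=\eta h$ and has differences bounded by $1+|S|/(\eta k)$. Donsker–Varadhan and McDiarmid's moment generating function bound give, for $\theta>0$,

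$$\mathsf T_\eta(\pi)\ge\frac{\theta\eta\kappa k}2-\frac{\theta^2}8\,\mathbb E\Big[|S|\Big(1+\frac{|S|}{\eta k}\Big)^2\Big].$$

The expectation is $O(\eta k)$ when $\eta k\ge1$. Taking $\theta$ to be a small multiple of $\kappa$ yields $\mathsf T_\eta(\pi)\gtrsim k\eta$.

**(b) Circle cost.** Birkhoff's theorem [18] states that a positive kernel with cross-ratios at most $e^D$ contracts the distance $\operatorname{osc}\log(u/u')$ by the factor $\tanh(D/4)$. The kernels $e^{-c_i/\epsilon}$ have $D\le2/\epsilon$. Put $\vartheta=\tanh(1/(2\epsilon))$.

Let $V$ be an arc of the circle, and condition on a boundary vertex on each side of it. The two boundary vertices may coincide. By the Markov property, nothing beyond them affects $X_V$. A boundary value at distance $r$ enters the conditional density of $X_V$ through $r$ successive kernels and multiplications by positive functions. Hence:

> $(\ast)$ Changing the boundary value on one side, at distance $r$, changes the logarithm of the conditional density of $X_V$ by at most $(2/\epsilon)\vartheta^{r-1}$.

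Here we used that the log ratio of two probability densities is bounded in absolute value by its oscillation.

*Upper bound.* Let a set $T$ be at distance $r\ge1$ from $i$. Both $p(x_i\mid x_T)$ and the marginal density $p_i=1$ are mixtures of the conditional densities given the vertices at distance $r$ from $i$. By $(\ast)$, $|\log p(x_i\mid x_T)|\le C\vartheta^r$. The chain rule then gives

$$\log p_S\le C\sum_{r\ge1}\vartheta^rn_r(S),$$

where $n_r(S)$ counts the pairs in $S$ at distance $r$.

The pairs at distance $r$ form a graph of maximum degree at most two, which splits into three matchings. The count for each matching is binomial, with at most $k$ trials and success probability $\eta^2$. Set $C'=3C\sum_{r\ge1}\vartheta^r$. By convexity of the exponential,

$$e^{\mathsf R(\eta)}\le\mathbb E_S\|p_S\|_\infty\le(1+\eta^2e^{C'})^k.$$

Thus $\mathsf R(\eta)\lesssim k\eta^2$.

*Lower bound.* Take the $m=\lfloor k/2\rfloor$ edges $(1,2),(3,4),\dots$. For each such edge $e$, choose an event $E_e$ depending on $x_e$ with $\pi_\epsilon(E_e)-\mu(E_e)\ge\kappa$. Let $Z=\sum_e\mathbf 1_{E_e}$.

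Reveal the coordinates in order under $\pi_\epsilon$. By $(\ast)$, the Doob martingale of $Z$ has increments bounded by $1+C\sum_r\vartheta^r$, after enlarging $C$. The Azuma–Hoeffding bound and Donsker–Varadhan give

$$\mathsf D_{\mathsf{KL}}(\pi\|\pi_\epsilon)\gtrsim\big(\pi_\epsilon(Z)-\pi(Z)\big)^2/k.$$

This is $\gtrsim k$ if $\pi_\epsilon(Z)-\pi(Z)\ge\kappa m/2$. Otherwise $\pi(Z)-\mu(Z)\ge\kappa m/2$. Divergence from a product measure is superadditive, so the Pinsker and Cauchy–Schwarz inequalities give

$$\mathsf T_\eta(\pi)\ge\eta^2\sum_e\mathsf D_{\mathsf{KL}}(\pi_e\|\mu_e)\ge2\eta^2\sum_e\big(\pi(E_e)-\mu(E_e)\big)^2\ge\eta^2\kappa^2m/2.$$

**(c) Tree cost.** By sign symmetry the potentials are constant, and $p=\prod_{(i,j)}(1+\lambda x_ix_j)$, with the product over edges. The edge products $X_iX_j$ are independent under both $\pi_\epsilon$ and $\mu$. Let $H$ be the height of the tree, with leaves at height zero.

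If $2\lambda^4<1$, set $h=H$. Otherwise, let $h$ be the least integer with $\eta(2\lambda^2)^h\ge64$. In that case $2^{-h}\asymp\eta^\gamma$, and $h\le H$ once $k\eta^\gamma$ is large enough.

*Upper bound.* Let $X,X'\sim\pi_\epsilon$ be independent and put $V_i=X_iX_i'$. Then $\mu(p_S^2)=\mathbb E\prod_{i\in S}(1+V_i)$, so

$$e^{\mathsf R(\eta)}=\mathbb E\prod_i(1+\eta V_i)\le\mathbb E\,e^{\eta\sum_iV_i}.$$

The vector $V$ follows the same tree model with $\lambda^2$ in place of $\lambda$. Remove all vertices above height $h$, together with their edges. Each edge factor in the density is at most $2$, and each vertex contributes at most a factor $e$. This costs a factor $e^{O(k2^{-h})}$ in total.

In each remaining subtree,

$$\sum_iV_i=\sum_iw_{\operatorname{height}(i)}\big(V_i-\lambda^2V_{\operatorname{parent}(i)}\big),\qquad w_j=\sum_{l=0}^j(2\lambda^2)^l,$$

with the parent term omitted at its root. In order of decreasing height, the summands are martingale differences. Hoeffding's lemma gives

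$$\mathsf R(\eta)\lesssim k2^{-h}+k\eta^2\sum_{j\le h}2^{-j}w_j^2.$$

If $2\lambda^4<1$, the series converges and the bound is $\lesssim1+k\eta^2$. Otherwise the sum is $\lesssim(2\lambda^4)^h$, and the bound is $\lesssim k2^{-h}\big(1+\eta^2(2\lambda^2)^{2h}\big)\lesssim k\eta^\gamma$.

*Lower bound.* Suppose $m$ events determined by $(S,X_S)$ are independent under both $\pi_\epsilon$ and $\mu$, each with probability $\alpha_1$ under the first and $\alpha_0$ under the second. For any three laws, Jensen's inequality gives

$$\mathsf D_{\mathsf{KL}}(Q\|Q_1)+\mathsf D_{\mathsf{KL}}(Q\|Q_0)\ge-2\log\int\sqrt{dQ_1dQ_0}.$$

Applying this to the indicators of the events, together with data processing, yields

$$\mathsf G(\eta)\ge m\big(\sqrt{\alpha_1}-\sqrt{\alpha_0}\big)^2.\tag{10}$$

If $2\lambda^4<1$, use the events $\{i,j\in S,\ X_i=X_j\}$ along a matching of at least $k/4$ edges. Here $\alpha_1=\eta^2(1+\lambda)/2$ and $\alpha_0=\eta^2/2$, so $\mathsf G(\eta)\gtrsim k\eta^2$.

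If $2\lambda^4>1$, we use the leaf sum from the second-moment argument for broadcasting on trees [19]. In a subtree of height $h$, let $Z$ be the sum of $X_i$ over its leaves in $S$. Put $z=\eta(2\lambda)^h$, so that $\eta2^h\le z^2/64$. Under $\pi_\epsilon$,

$$\mathbb E|Z|\ge\mathbb E[ZX_{\rm root}]=z,\qquad\mathbb EZ^2=\eta2^h+\eta^22^{h-1}\sum_{j=1}^h(2\lambda^2)^j\le2z^2,$$

where we used $2\lambda^2>\sqrt2$. By the Paley–Zygmund inequality, the event $\{|Z|\ge z/2\}$ has probability at least $1/8$. Under $\mu$, Chebyshev's inequality bounds its probability by $4\eta2^h/z^2\le1/16$.

This event depends only on the kept leaves and the edge products within the subtree. The $2^{H-h}$ such events are therefore independent under both laws, and (10) gives $\mathsf G(\eta)\gtrsim k2^{-h}\asymp k\eta^\gamma$. $\square$

### A.7 Proof of Corollary 4.2

In all three settings we may take $L\le3$. Insert Proposition 4.1 into (4) and Theorem 3.3. Only the upper bound on the bias for $b<2C_\beta$ remains. By Jensen's inequality, $\hat\Psi(f)$ is at most the average of $c$ over the evaluated tuples. Hence $\widehat{\mathsf{MOT}}-\mathsf{MOT}\le\operatorname{osc}(c)\le kL$, which is at most $c_2k/b^\gamma$ in this range for a large enough $c_2$. $\square$
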